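# A sketched PCA scheme for combinatorial optimization with correlated data, near-optimal under nonnegative correlations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider minimizing a combination of the mean and the variance ($q=1$) or standard deviation ($q=2$) of a random cost over a set of binary vectors in dimension $m$. Rostami et al. (2018) keep $\ell$ principal components and bound the loss through the first discarded eigenvalue. We construct randomized convex models with $\ell$ components and prove a bound, valid for every covariance matrix, that contains theirs as a special case.

Suppose that expected costs and correlations are nonnegative and $2\le\ell\le m$, and put $\Lambda=\ln(em/\ell)$. Solving the model then gives the ratio $R^{1/q}$ with $R=O(1+\min_k\{\lambda_{k+1}+k\Lambda/\ell\})$, where the $\lambda_j$ are the eigenvalues of the correlation matrix. For every spectrum we obtain $R=O(\sqrt{m\Lambda/\ell})$, and $R=O(1+s\Lambda/\ell)$ if solutions have at most $s$ ones. Among convex quadratic models with $\ell$ components that depend only on the covariance matrix and on $s$, these bounds are together optimal up to a factor $O(\Lambda)$. We find the exact order when $s\le\ell^{1-\beta}m^\beta$ for a fixed $\beta<1/2$. With correlations of both signs, the best ratio of such models can be exponential in $m/\ell$.

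**Keywords:** Correlated costs, binary quadratic programming, principal component analysis, random projection, approximation ratio, vehicle routing

## 1 Introduction

The costs in a planning problem are seldom known in advance, and they tend to move together: one storm slows many roads at once. A planner who knows their mean $\mu\in\mathbb R^m$ and covariance matrix $\mathcal C$ can weigh expected cost against dispersion, following Markowitz (1952). With discrete decisions and a dense covariance matrix, the resulting problem is hard. It is then natural to replace $\mathcal C$ by a matrix of small rank and to ask how much is lost.

Let $\mathbb B^m_s$ be the set of binary vectors with at most $s$ ones, where $1\le s\le m$. Given a nonempty $X\subseteq\mathbb B^m_s$, $0\le\alpha<1$ and $q\in\{1,2\}$, we study

$$\mathrm P:\qquad \min_{x\in X}\ val(x)=(1-\alpha)\,\mu^Tx+\alpha\,f(x)^{1/q},\qquad f(x)=x^T\mathcal Cx .$$

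Throughout, $\bar x$ denotes an optimal solution of P.

Rostami et al. (2018) use principal component analysis (PCA) and retain the $\ell$ leading eigenpairs of $\mathcal C$. The optimal value $w^\ell$ of their truncated problem is at most $val(\bar x)$. When $w^\ell>0$, their Theorem 1 shows that an optimal solution $\hat x$ of that problem satisfies

$$val(\hat x)\le(1+\varepsilon)\,val(\bar x),\qquad \varepsilon=\alpha\,\frac{(m\,\lambda_{\ell+1}(\mathcal C))^{1/q}}{w^\ell}.\tag{1}$$

This bound is weak when the spectrum decays slowly. In fact, truncation has no bounded ratio for any $\ell\le m-2$. Take $\mu=0$, $\alpha>0$, $X=\{e_{\ell+1},e_{\ell+2}\}$, and a diagonal $\mathcal C$ with $\ell$ entries equal to $2$, then one equal to $1$, and the others tiny. Both solutions are optimal for the truncated problem, and their true values are arbitrarily far apart in ratio.

We ask what $\ell$ components can achieve when they are chosen differently. An *$\ell$-component model* is a function

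$$g(x)=c^Tx+\|Wx\|^2,\qquad c\in\mathbb R^m,\quad W\in\mathbb R^{\ell\times m},$$

that is nonnegative on $\mathbb B^m_s$. Replacing $f$ by $g$ gives a problem $\mathrm P_g$ with objective $val_g$. Like the PCA problem, it needs only the $\ell$ continuous variables $y=Wx$.

For fixed $\mathcal C$, $s$ and $q$, we say that $g$ has *guarantee* $R$ if
$$val(\hat x)\le R^{1/q}\,val(\bar x)$$
for every $\alpha$, every $X\subseteq\mathbb B_s^m$, every $\mu$ with $\mu^Tx\ge0$ on $X$, and every optimal solution $\hat x$ of $\mathrm P_g$. If $f\le g\le Rf$ on $\mathbb B^m_s$ with $R\ge1$, then $g$ has guarantee $R$.

### 1.1 Relationship to other approximations

PCA has been applied to distributionally robust optimization by Cheng et al. (2018), and Jiang et al. (2025) optimize the retained subspace in that setting. Stevens et al. (2026) give additive bounds for low-rank truncation in discrete quadratic optimization.

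Random projections give multiplicative bounds once the number of components is large. Niu and Wang (2026) combine a subspace embedding, truncation and a ridge term for continuous portfolio problems. Such an embedding needs at least $\operatorname{rank}\mathcal C$ rows. Pilanci and Wainwright (2015) use fewer rows for convex feasible sets. For P, the lemma of Johnson and Lindenstrauss (1984) gives the guarantee $1+\varepsilon$ with $O(s\ln(em/s)/\varepsilon^2)$ components. Below this threshold, its union bound gives a ratio exponential in $s\ln(em/s)/\ell$. Our results mainly concern this lower range.

The closest trade-off we know is Remark 1.3 of Makarychev et al. (2024). If $\mathcal C=N^TN$ with $N$ entrywise nonnegative and with $k$ rows, merging the rows into $\ell$ groups gives the guarantee $\lceil k/\ell\rceil$. A covariance matrix with nonnegative entries need not have such a factorization, and when it does, $k\ge\operatorname{rank}\mathcal C$. We need no such factorization, and our $k$ can be any index of the spectrum.

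A different line of work designs algorithms rather than models. Nikolova (2010) treats independent costs. Elbassioni (2019) obtains ratios that depend on the dimension or conditioning of an uncertainty ellipsoid. Makarychev et al. (2024) obtain polylogarithmic ratios for paths in quasi-polynomial time. Our lower bounds do not restrict methods that exploit the structure of $X$.

### 1.2 Scientific contributions

Let $2\le\ell\le m$ and $\Lambda=\ln(em/\ell)$.

- We prove a bound for every covariance matrix in which $\lambda_{\ell+1}$ is replaced by a freely chosen threshold $t$, at the price of a second error term (Theorem 1). At $t=\lambda_{\ell+1}$ that term vanishes and (1) follows.
- For nonnegative correlations, we show that $\ell$ components can do the work of $k\gg\ell$ principal components while adding only $O(k\Lambda/\ell)$ to the guarantee. This gives guarantees $O(\sqrt{m\Lambda/\ell})$ and $O(1+s\Lambda/\ell)$, which depend neither on the spectrum nor on $\alpha$ or $w^\ell$ (Corollary 1).
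- We prove lower bounds for all $\ell$-component models under nonnegative correlations. They match within $O(\Lambda)$ in general, within $O(\sqrt\Lambda)$ for $s=m$, and within a constant for sufficiently sparse solutions (Theorem 2).
- We show that some condition on signs is necessary. For $s=m$ and arbitrary correlations, the best guarantee can be exponential in $m/\ell$ (Theorem 3).

As in (1), the approximate problem is assumed to be solved exactly. Building our model takes one spectral decomposition and one Gaussian matrix.

### 1.3 Organization of the paper

Section 2 constructs the model and proves the upper bounds. Section 3 applies them to vehicle routing. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Sketched PCA reformulation and approximation

We divide the spectrum into three parts. The first is kept exactly, the second is compressed at random, and the third is moved into the linear term. The last step uses $x_i^2=x_i$, a device that goes back at least to Hammer and Rubin (1970).

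A coordinate of zero variance has a zero row in $\mathcal C$ and can be left out of the risk term. Our estimates use $m$ only as an upper bound on the number of remaining coordinates, so we assume $\mathcal C_{ii}>0$. We write
$$F(x)=\sum_{i,k}|\mathcal C_{ik}|\,x_ix_k .$$
On binary vectors $f\le F$, with equality when all correlations are nonnegative.

### 2.1 A reformulation

Fix a positive diagonal matrix $D$. Let $\lambda_1\ge\dots\ge\lambda_m\ge0$ be the eigenvalues of $D^{-1/2}\mathcal CD^{-1/2}$, with orthonormal eigenvectors $v_j$, and put $\lambda_j=0$ for $j>m$. The choice $D=I$ gives the spectrum of $\mathcal C$, and $D=\operatorname{Diag}(\mathcal C)$ gives that of the correlation matrix. With $u_j=D^{1/2}v_j$,
$$\mathcal C=\sum_j\lambda_ju_ju_j^T,\qquad D=\sum_ju_ju_j^T .$$

Choose an integer $0\le p\le m$ and a threshold $t\ge0$. Let $J=\{j>p:\lambda_j>t\}$, and define
$$H=\sum_{j\le p}\max\{\lambda_j-t,0\}\,u_ju_j^T,\qquad d=\sum_{j\in J}\Big(1-\frac t{\lambda_j}\Big),\qquad \kappa=\min\{d,s\}.$$
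Let $Z$ be the matrix with rows $\sqrt{\lambda_j-t}\;u_j^T$, $j\in J$. Then $\mathcal C-H-Z^TZ=\sum_j\min\{\lambda_j,t\}u_ju_j^T$, so

$$H+Z^TZ\ \preceq\ \mathcal C\ \preceq\ H+Z^TZ+tD.\tag{2}$$

Let $z_1,\dots,z_m$ be the columns of $Z$, and put $a_i=\|z_i\|$. The linear function $a^Tx$ will pay for the compression error. The next proposition controls it. Its proof adapts the tensor product argument behind the bound of Welch (1974).

**Proposition 1** *For every $x\in\mathbb B^m_s$, we have $\|Zx\|^2\le(a^Tx)^2\le\kappa F(x)$.*

**Proof.** The first inequality is the triangle inequality.

Let $Y$ have rows $\sqrt{\lambda_j}\,u_j^T$, $j=1,\dots,m$, and columns $y_i$. Then $y_i^Ty_k=\mathcal C_{ik}$. Also $Z=\Phi Y$, where the only nonzero entries of $\Phi\in\mathbb R^{J\times m}$ are $\Phi_{jj}=\sqrt{1-t/\lambda_j}$. Its squared Frobenius norm is $d$.

Put $\tilde z_i=z_i/a_i$ if $a_i>0$ and $\tilde z_i=0$ otherwise, and let $T=\sum_ix_i\tilde z_iy_i^T$. Then
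$$\langle\Phi,T\rangle=\sum_ix_i\,\tilde z_i^T\Phi y_i=a^Tx,\qquad \langle T,T\rangle=\sum_{i,k}x_ix_k\,(\tilde z_i^T\tilde z_k)\,\mathcal C_{ik}\le F(x).$$
The Cauchy–Schwarz inequality gives $(a^Tx)^2\le d\,F(x)$.

Finally, $a_i^2\le\mathcal C_{ii}$ by (2). Hence $(a^Tx)^2\le s\sum_i\mathcal C_{ii}x_i\le sF(x)$. □

### 2.2 An approximate approach

Suppose that $J\neq\emptyset$. Let $G$ be an $n\times|J|$ matrix with independent standard normal entries, and let $h$ be a standard normal vector in $\mathbb R^{J}$. Denote by $\gamma_n$ the expected Euclidean norm of a standard normal vector in $\mathbb R^n$. Comparison with the $\ell_1$ norm gives $\gamma_n^2\ge2n/\pi$. We use three classical facts.

**(G1)** (Slepian 1962, Gordon 1985.) Take finitely many unit vectors $\zeta_x$ and real numbers $\psi_x$, and put $\Delta=\mathbb E\max_x(h^T\zeta_x-\psi_x)$. Then
$$\mathbb E\max_x(\|G\zeta_x\|-\psi_x)\le\gamma_n+\Delta,\qquad \mathbb E\min_x(\|G\zeta_x\|+\psi_x)\ge\gamma_n-\Delta .$$
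These are the two comparison theorems, which allow arbitrary thresholds, applied to $y^TG\zeta_x+h_0$ and $y^Th'+h^T\zeta_x$. Here $y$ ranges over unit vectors, and $h_0,h'$ are independent standard normal. The covariances of the two processes differ by $(1-y^Ty')(1-\zeta_x^T\zeta_{x'})\ge0$, which vanishes for $x=x'$.

**(G2)** (Boucheron et al. 2013, Theorem 5.6.) A 1-Lipschitz function of a standard normal vector exceeds its mean by at least $u\ge0$ with probability at most $e^{-u^2/2}$. The same holds for the lower tail.

**(G3)** (Šidák 1967.) The standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

The next proposition is an explicit variant of known deviation inequalities (Raskutti et al. 2010, Liaw et al. 2017). We prove the form that we need.

**Proposition 2** *Let $1\le n\le m$ and $\nu,\delta\in(0,1)$, and define $\theta>0$ by*
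$$\theta^2=\frac{2\pi}{n}\,\ln\frac{4\pi m}{\nu^2n\delta}.$$
*With probability at least $1-\delta$, every binary $x$ satisfies*

$$\Big|\,\frac{\|GZx\|}{\gamma_n}-\|Zx\|\,\Big|\le\nu\|Zx\|+\theta\,a^Tx.\tag{3}$$

**Proof.** The inequality is trivial if $Zx=0$. Define $\omega>0$ by $e^{-\omega^2/2}=\nu^2n/(2\pi m)$, a number below $1/2$. For $Zx\ne0$, put
$$\zeta_x=\frac{Zx}{\|Zx\|},\qquad \psi_x=\frac{\omega\,a^Tx}{\|Zx\|}.$$

We first bound $\Delta$. Let $K=\{v:|v^Tz_i|\le\omega a_i\text{ for all }i\}$. Every $v\in K$ satisfies $v^T\zeta_x\le\psi_x$, and hence $h^T\zeta_x-\psi_x\le\|h-v\|$. Thus $\Delta\le\Delta_0:=\mathbb E\operatorname{dist}(h,K)$.

Each slab defining $K$ has measure at least $1-e^{-\omega^2/2}$. By (G3), and by (G2) applied to the distance function,
$$\exp(-2me^{-\omega^2/2})\le(1-e^{-\omega^2/2})^m\le\Pr(h\in K)\le e^{-\Delta_0^2/2}.$$
Therefore $\Delta_0^2\le4me^{-\omega^2/2}=2\nu^2n/\pi\le\nu^2\gamma_n^2$.

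The maximum and the minimum in (G1) are 1-Lipschitz functions of $G$. Take $u^2=2\ln(2/\delta)$ in (G2). With probability at least $1-\delta$, all $x$ with $Zx\neq0$ satisfy
$$\big|\,\|G\zeta_x\|-\gamma_n\big|\le\psi_x+\nu\gamma_n+u .$$
Multiply by $\|Zx\|/\gamma_n$ and use $\|Zx\|\le a^Tx$ in the last term. This gives (3), since $(\omega+u)^2/\gamma_n^2\le\pi(\omega^2+u^2)/n=\theta^2$. □

We now fix a budget $\ell\le m$ and define the model

$$g(x)=x^THx+g_0(x)+t\sum_iD_{ii}x_i,\tag{4}$$

together with an error coefficient $\eta$. There are two cases.

- If $J=\emptyset$, we require $p\le\ell$ and set $g_0=0$ and $\eta=0$.
- If $J\ne\emptyset$, we require $p\le\ell-2$ and take $n=\ell-p-1$. With $\chi=\theta\sqrt\kappa$ and $\tau=\chi/(1+\nu+\chi)$, we set
$$g_0(x)=\frac{(1+\tau)\|GZx\|^2/\gamma_n^2+(1+1/\tau)\,\theta^2(a^Tx)^2}{(1-\nu)^2},\qquad \eta=\Big(\frac{1+\nu+2\chi}{1-\nu}\Big)^2-1 .$$

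In both cases $g$ is an $\ell$-component model. The component $a^Tx$ prevents a risky solution from hiding near the kernel of $GZ$.

**Proposition 3** *With probability at least $1-\delta$, and surely if $J=\emptyset$, every $x\in\mathbb B_s^m$ satisfies*

$$f(x)\le g(x)\le f(x)+t\,x^TDx+\eta\,F(x).\tag{5}$$

**Proof.** For binary $x$, the last term of (4) equals $t\,x^TDx$. By (2), it suffices to prove
$$0\le g_0(x)-\|Zx\|^2\le\eta F(x).$$
This is trivial if $J=\emptyset$. Otherwise assume (3), and write $r=\|Zx\|$, $r'=\|GZx\|/\gamma_n$ and $F=F(x)$.

By (3), $(1-\nu)r\le r'+\theta a^Tx$. The inequality $(A+B)^2\le(1+\tau)A^2+(1+1/\tau)B^2$ then gives $r^2\le g_0(x)$.

Proposition 1 gives $\theta a^Tx\le\chi\sqrt F$, so (3) also yields $r'\le(1+\nu)r+\chi\sqrt F$. Hence
$$g_0(x)-r^2\le\frac{(1+\tau)\big((1+\nu)r+\chi\sqrt F\big)^2+(1+1/\tau)\chi^2F}{(1-\nu)^2}-r^2 .$$
The right-hand side increases with $r\ge0$, and $r^2\le f(x)\le F$ by (2). At $r=\sqrt F$ it equals $\eta F$, because our choice of $\tau$ gives
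$$(1+\tau)(1+\nu+\chi)^2+(1+1/\tau)\chi^2=(1+\nu+2\chi)^2.\qquad\square$$

### 2.3 Worst-case bound analysis

**Theorem 1** *Let $\mathcal C$ be any covariance matrix, and let $g$ be the $\ell$-component model (4). With probability at least $1-\delta$, and surely if $J=\emptyset$, the following holds simultaneously for all $X\subseteq\mathbb B^m_s$, $\mu$, $\alpha$ and $q$. If $\hat x$ and $\bar x$ are optimal for $\mathrm P_g$ and $\mathrm P$, respectively, then*
$$val(\hat x)\le val(\bar x)+\alpha\,\big(t\,\bar x^TD\bar x+\eta\,F(\bar x)\big)^{1/q}.$$

**Proof.** Assume (5). Since $f\le g$ and $\hat x$ is optimal for $\mathrm P_g$,

$$val(\hat x)\le val_g(\hat x)\le val_g(\bar x).\tag{6}$$

Apply the upper bound in (5) at $\bar x$, and use the subadditivity of $y\mapsto y^{1/q}$. □

To recover (1), take $D=I$, $p=\ell$ and $t=\lambda_{\ell+1}$. Then $\eta=0$, $\bar x^TD\bar x\le m$ and $val(\bar x)\ge w^\ell$. The gain comes from lowering $t$ below $\lambda_{\ell+1}$ without adding components.

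**Corollary 1** *Let $2\le\ell\le m$ and $\delta\in(0,1)$, and let the $\lambda_j$ be the eigenvalues of the correlation matrix. Put*
$$L=\frac{114}{\ell-1}\ln\frac{114\,m}{(\ell-1)\delta},\qquad R=8+\min\Big\{\min_{k\ge0}\,(\lambda_{k+1}+kL),\ \sqrt{mL},\ sL\Big\}.$$
*For suitable parameters, the model (4) has the following properties with probability at least $1-\delta$.*

*(a) If all correlations are nonnegative, then $f\le g\le Rf$ on $\mathbb B^m_s$. In particular, $g$ has guarantee $R$.*

*(b) For arbitrary correlations, if $\mu^T\bar x\ge0$ and $F(\bar x)\le\rho f(\bar x)$ for some $\rho\ge1$, then $val(\hat x)\le(\rho R)^{1/q}val(\bar x)$.*

**Proof.** Take $D=\operatorname{Diag}(\mathcal C)$, $p=0$ and $\nu=1/3$. If $J\ne\emptyset$, then
$$1+\eta=(2+3\chi)^2\le8+18\theta^2\kappa\le8+L\kappa,$$
since $36\pi<114$. The bound $1+\eta\le8+L\kappa$ also holds if $J=\emptyset$. As $x^TDx\le F(x)$ and $f\le F$, (5) gives
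$$f\le g\le(8+t+L\kappa)F .$$
We use the best of the following thresholds.

- For $t=\lambda_{k+1}$, we have $\kappa\le d\le|J|\le k$.
- For $t=\sqrt{mL}/2$, the inequality $1-t/\lambda\le\lambda/(4t)$ gives $d\le m/(4t)$. Thus $t+L\kappa\le\sqrt{mL}$.
- For $t=0$, we use $\kappa\le s$.

Hence $f\le g\le RF$, which proves (a). For (b), insert $g(\bar x)\le\rho Rf(\bar x)$ into (6). □

In case (a), with nonnegative expected costs, $val_g(\hat x)/R^{1/q}$ is also a lower bound on the optimal value of P.

The improvement is not due to the linear term alone. With nonnegative correlations, $D=\operatorname{Diag}(\mathcal C)$, $p=\ell$ and $t=\lambda_{\ell+1}$, the model (4) is PCA with a diagonal correction. It has guarantee $1+\lambda_{\ell+1}\le1+m/(\ell+1)$, and for $q=1$ this order is attained.

Indeed, let $\mathcal C$ consist of $\ell+1$ all-ones diagonal blocks of size $b\ge2$, so that $g(x)=b\sum_ix_i$. Take $\alpha=1/2$. Compare two elements of mean zero from different blocks with one further element of mean $b$. The model values of these two solutions tie, and their true values differ by the factor $(b+1)/2$. Corollary 1 lowers this order from $m/\ell$ to $\sqrt{(m/\ell)\ln(em/\ell)}$.

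## 3 Application to the CVRP-SCT

Rostami et al. (2018) apply their scheme to the capacitated vehicle routing problem with stochastic and correlated travel times (CVRP-SCT). Here $m$ is the number of arcs, and each vehicle $k$ follows an elementary route with incidence vector $x^k$. The objective is
$$\sum_k\big[(1-\alpha)\mu^Tx^k+\alpha f(x^k)\big].$$
Their test instances have covariance matrices of full rank with nonnegative correlations, so Corollary 1(a) applies.

Replace each $f(x^k)$ by $g(x^k)$, with the same $g$ for all vehicles. The linear part of $g$ only changes the arc costs, and the quadratic part uses $\ell$ continuous variables per vehicle. The result has the same form as their approximate set partitioning model.

**Proposition 4** *Suppose that expected travel times and correlations are nonnegative, that each feasible route has at most $s$ arcs, and that $2\le\ell\le m$. Let $g$ and $R$ be as in Corollary 1. With probability at least $1-\delta$, every optimal solution of the approximate routing problem costs at most $R\le8+sL$ times the optimum.*

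**Proof.** Sum $f(x^k)\le g(x^k)\le Rf(x^k)$ over the vehicles. The approximate objective lies between the true objective and $R$ times the true objective at every feasible solution. Conclude as in (6). □

The bound $8+sL$ depends on the length of a single route and only logarithmically on the size of the network. The bound in Proposition 3 of Rostami et al. (2018) is proportional to $\lambda_{\ell+1}(\mathcal C)/w^\ell$ times the total number of customers and vehicles.

## 4 Worst-case bound vs. best possible bound

Fix $m,s,\ell$ and $q$. Let $R^*(\mathcal C)\ge1$ be the infimum of the guarantees of all $\ell$-component models for $\mathcal C$. These models may use any matrix $W$ and any linear term, and need not be efficiently computable.

All feasible sets below have two points. The line through two binary points contains no other binary point, so these sets have the form $\{x\in\{0,1\}^m:Ax=b\}$ used by Rostami et al. (2018).

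### 4.1 Nonnegative correlations

**Proposition 5** *Let $\sigma>0$, let $b\ge1$ be an integer, and put $j=\lceil5+10\ell/\sigma\rceil$ and $N=\lceil6jbe^\sigma\rceil$. Suppose that $2jb\le s$ and $2Nb\le m$. Let $\mathcal C$ be block diagonal, with $2N$ all-ones blocks of size $b$ and an identity block on the remaining coordinates. Then $R^*(\mathcal C)\ge b/2$.*

**Proof.** Fix $g(x)=c^Tx+\|Wx\|^2$ and put $k=jb$. We find $x,y\in\mathbb B^m_s$ with
$$g(x)\le g(y),\qquad f(x)\ge kb,\qquad 0<f(y)\le2k .$$
The instance $X=\{x,y\}$, $\mu=0$, $\alpha=1/2$ then proves the claim.

For each all-ones block, consider the average of its columns of $W$. Split these blocks into $N$ *light* and $N$ *heavy* ones so that, for some $w_0\ge0$, the light averages have norm at most $w_0$ and the heavy averages have norm at least $w_0$. In each heavy block, choose a representative $i$ whose column $w_i$ has norm at least $w_0$.

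*Light blocks.* Let $x'$ be the indicator of a uniformly random set of $j$ whole light blocks. Let $y'$ select $k$ distinct light blocks uniformly, and one uniform element in each. Both vectors contain each light element with probability $j/N$, so they have the same mean $x^0$.

Sampling without replacement does not increase variance, so
$$\mathbb E\|W(x'-x^0)\|^2\le jb^2w_0^2=kbw_0^2 .$$
Put $\varphi(v)=g(v+x^0)$. For every fixed $v$,

$$\mathbb E\,g(v+x')\le\varphi(v)+kbw_0^2,\qquad \mathbb E\,g(v+y')\ge\varphi(v).\tag{7}$$

*Heavy blocks.* We claim that there are binary $v^-,v^+$, each supported on at most $k$ representatives, such that

$$\varphi(v^+)-\varphi(v^-)\ge kbw_0^2.\tag{8}$$

This is trivial for $w_0=0$, so assume $w_0>0$. Let $h$ be standard normal in $\mathbb R^\ell$, and put $r=\sqrt{\sigma/(\sigma+2\ell)}$. From $(\sqrt\sigma+u)^2\le2\sigma+2u^2$ we get
$$\Pr(h_1\ge\sqrt\sigma)\ge\frac{e^{-\sigma}}{\sqrt{2\pi}}\int_0^\infty e^{-u^2}du=\frac{e^{-\sigma}}{2\sqrt2}.$$
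By Markov's inequality, the independent event $\sum_{i\ge2}h_i^2\le2\ell$ has probability at least $1/2$. Hence $\Pr(h_1/\|h\|\ge r)\ge e^{-\sigma}/6$.

We have $Ne^{-\sigma}/6\ge k$. By rotation invariance and averaging, some unit vector has inner product at least $r$ with $w_i/\|w_i\|$ for all $i$ in a set $S$ of $k$ representatives.

For binary $v$ supported on $S$, write $v_i=(1+\epsilon_i)/2$ with $\epsilon\in\{-1,1\}^S$. For a constant $\varphi_0$ and a linear function $\varphi_1$,
$$\varphi(v)=\varphi_0+\varphi_1(\epsilon)+\tfrac14Q(\epsilon),\qquad Q(\epsilon)=\sum_{i\ne i'}\epsilon_i\epsilon_{i'}\,w_i^Tw_{i'} .$$
Averaging over all $\epsilon$ gives $\min\varphi\le\varphi_0$. Averaging over a pair $\pm\epsilon$ gives $\max\varphi\ge\varphi_0+\frac14\max Q$.

Since $Q$ is affine in each variable, its maximum over $[-1,1]^S$ is attained at a vertex. Evaluating it at $\epsilon_i=w_0/\|w_i\|$ yields
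$$\max Q\ge w_0^2\Big(\Big\|\sum_{i\in S}\frac{w_i}{\|w_i\|}\Big\|^2-k\Big)\ge w_0^2\,k\,(kr^2-1).$$
The choice of $j$ gives $kr^2\ge5b\ge4b+1$, and (8) follows.

*Conclusion.* By (7) and (8), $\mathbb E\,g(v^-+x')\le\mathbb E\,g(v^++y')$. So there are realizations $x=v^-+x'$ and $y=v^++y'$ with $g(x)\le g(y)$. Each has at most $2k\le s$ ones. The vector $x$ contains $j$ whole blocks, so $f(x)\ge jb^2=kb$. The vector $y$ meets each block at most once, so $k\le f(y)\le2k$. □

**Theorem 2** *Let $2\le\ell\le m$ and $\Lambda=\ln(em/\ell)$. Let $R^+$ be the supremum of $R^*(\mathcal C)$ over covariance matrices with nonnegative entries. There are absolute constants $c_1,c_2>0$ such that the following hold.*

*(a) For every $s$,*
$$c_1\Big(1+\min\Big\{\frac s\ell,\sqrt{\frac m\ell}\Big\}\Big)\le R^+\le c_2\Big(1+\min\Big\{\frac{s\Lambda}\ell,\sqrt{\frac{m\Lambda}\ell}\Big\}\Big).$$

*(b) If $s\le\ell^{1-\beta}m^\beta$ with $0\le\beta<1/2$, then*
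$$R^+=\Theta\big(1+\min\{s,\ s\Lambda/\ell\}\big),$$
*with constants depending only on $\beta$.*

*(c) Let $s=m$, let $(\lambda_i)$ be the spectrum of any $m\times m$ correlation matrix, and put $\Psi=\min_{k\ge0}(\lambda_{k+1}+k/\ell)$. There is a nonnegative correlation matrix $\mathcal C'$ with $\lambda_i(\mathcal C')\le\max\{\lambda_i,1\}$ for all $i$ and $R^*(\mathcal C')\ge c_1(1+\Psi)$.*

**Proof.** Corollary 1 with $\delta=1/2$ has $L=O(\Lambda/\ell)$. Moreover, the linear model $g(x)=s\sum_i\mathcal C_{ii}x_i$ satisfies $f\le g\le sf$ on $\mathbb B^m_s$ when correlations are nonnegative. These two facts give the upper bounds in (a) and (b).

For the lower bounds, we have $N\le7jbe^\sigma$ in Proposition 5. Its hypotheses therefore hold for $b=\lfloor B\rfloor$, if this is positive, where
$$B=\min\Big\{\frac s{2j},\ \sqrt{\frac{me^{-\sigma}}{14j}}\Big\}.$$
Thus $R^+\ge\max\{1,\lfloor B\rfloor/2\}\ge(1+B)/4$.

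(a) Take $\sigma=1$, so that $j\le15\ell$.

(b) Take $\sigma=(\frac12-\beta)\Lambda$. Using $j\ge10\ell/\sigma$ and $\sigma\le e^\sigma$, we get
$$mje^{-\sigma}\ge10\,m\ell\,e^{-2\sigma}\ge\frac{10}e\,\ell^2\Big(\frac m\ell\Big)^{2\beta}\ge\frac72s^2 .$$
This means that $B=s/(2j)$. The claim follows from $j\le6+10\ell/\sigma$.

(c) Put $k=\lfloor\ell\Psi/2\rfloor$. The definition of $\Psi$ gives $\lambda_{k+1}\ge\Psi/2$. The eigenvalues sum to $m$, so $m\ge k\Psi/2$.

Take $\sigma=1$ and $b=\lfloor\Psi/1142\rfloor$. If $b=0$, the identity matrix proves the claim. Otherwise,
$$2N\le14ejb\le571\,\ell b\le\ell\Psi/2,$$
so $2N\le k$. It follows that $2Nb\le m$ and $2jb\le N\le m$, and Proposition 5 applies. Its matrix has $2N$ eigenvalues equal to $b\le\lambda_{k+1}$, and all its other eigenvalues are at most $1$. □

Part (b) shows that the logarithm in the bound $8+sL$ cannot be removed.

### 4.2 Correlations of both signs

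The proof of the next result ends with the packing argument familiar from compressed sensing. We use the following fact (Foucart and Rauhut 2013, Lemma 10.12). For integers $1\le k<N$, an $N$-element set has at least $(N/(4k))^{k/2}$ subsets of size $k$ whose pairwise intersections have fewer than $k/2$ elements.

**Theorem 3** *Let $6\le s\le m$ and $1\le\ell<\lfloor m/2\rfloor$. There is a correlation matrix $\mathcal C$ such that, for every integer $1\le k\le s/2$,*
$$R^*(\mathcal C)\ge\frac13\Big(\frac{\lfloor m/2\rfloor-\ell}{4k}\Big)^{k/(2\ell)} .$$
*In particular, if $s=m\ge32$ and $\ell\le m/8$, then $R^*(\mathcal C)\ge\frac13\,2^{\lfloor m/32\rfloor/(2\ell)}$.*

**Proof.** Form $\lfloor m/2\rfloor$ pairs of coordinates, and let $f(x)=\sum_i(x_i^+-x_i^-)^2$. If $m$ is odd, the last coordinate is independent, has unit variance and is never used. Let $g(x)=c^Tx+\|Wx\|^2$ have a finite guarantee $R$, and take $\alpha=1/2$. Two distinct nonzero binary vectors are linearly independent, so we may prescribe their expected costs freely.

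*Riskless solutions.* Put $y^i=e_i^++e_i^-$. Any sum of one, two or three distinct $y^i$ belongs to $\mathbb B^m_s$ and has variance zero. Suppose two such sums satisfy $g(y)<g(y')$. Give $y'$ the expected cost $0$ and $y$ the expected cost $g(y')^{1/q}-g(y)^{1/q}$. Then $y$ is optimal for $\mathrm P_g$ on $\{y,y'\}$, while $val(y)>0=val(y')$. This contradicts the guarantee.

So $g$ is constant on these sums. The third difference of a quadratic function vanishes and $g(0)=0$, so the constant is zero. Expanding $g(y^i+y^{i'})=0$ shows that the vectors $Wy^i$ are pairwise orthogonal. At most $\ell$ of them are nonzero. Hence there is a set $I$ of $N=\lfloor m/2\rfloor-\ell$ indices for which $Wy^i=0$ and $c^Ty^i=0$.

*Risky solutions.* Let $x\in\mathbb B^m_s$ have $f(x)>0$. Give $x$ the expected cost $0$ and $y^1$ the expected cost $g(x)^{1/q}$. Both are optimal for $\mathrm P_g$ on $\{x,y^1\}$, so the guarantee implies

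$$f(x)/R\le g(x)\le Rf(x).\tag{9}$$

For $S\subseteq I$, put $w(S)=\sum_{i\in S}We_i^+$. Take distinct $S,T\subseteq I$ of size at most $k$. Apply (9) to $\sum_{i\in S\setminus T}e_i^++\sum_{i\in T\setminus S}e_i^-$ and to the vector with $S$ and $T$ exchanged. The linear terms cancel on averaging, which leaves
$$|S\triangle T|/R\le\|w(S)-w(T)\|^2\le R\,|S\triangle T| .$$

*Packing.* The claimed bound is trivial if $k\ge N$. Otherwise take the family of $k$-subsets of $I$ quoted above. The points $w(S)\in\mathbb R^\ell$ have norm at most $\sqrt{Rk}$ and pairwise distances at least $\sqrt{k/R}$. Comparing volumes gives
$$\Big(\frac N{4k}\Big)^{k/2}\le(1+2R)^\ell\le(3R)^\ell .$$
For the last assertion, take $k=\lfloor m/32\rfloor$ and note that $N\ge m/4\ge8k$. □

## 5 Conclusions

We have extended the PCA bound (1) to a family of $\ell$-component models in which the spectral threshold can lie far below $\lambda_{\ell+1}$. For nonnegative correlations and expected costs, this gives approximation ratios that hold for every spectrum. They are optimal in order for sufficiently sparse solutions, and within a logarithmic factor otherwise. For arbitrary correlations, Theorem 1 still holds, but Theorem 3 rules out a comparable ratio without a condition such as that of Corollary 1(b).

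Three questions remain. For $s=m$, a factor $\sqrt{\ln(em/\ell)}$ separates our upper and lower bounds on the guarantee. The construction is randomized, and we have no efficient deterministic one with the same guarantee. Finally, the constants are large and we have run no experiments, so the value of the method on instances of moderate size is untested.

## References

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cheng, J., Chen, R. L.-Y., Najm, H. N., Pinar, A., Safta, C., and Watson, J.-P. (2018). Distributionally robust optimization with principal component analysis. *SIAM Journal on Optimization*, 28(2):1817–1841.

Elbassioni, K. (2019). Some black-box reductions for objective-robust discrete optimization problems based on their LP-relaxations. arXiv:1907.06786.

Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

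Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50:265–289.

Hammer, P. L. and Rubin, A. A. (1970). Some remarks on quadratic programming with 0-1 variables. *Revue française d'informatique et de recherche opérationnelle*, 4(V3):67–79.

Jiang, S., Cheng, J., Pan, K., and Shen, Z.-J. M. (2025). Optimized dimensionality reduction for moment-based distributionally robust optimization. *Operations Research*, doi:10.1287/opre.2023.0645.

Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26:189–206.

Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, pages 277–299. Springer.

Makarychev, Y., Ovsiankin, M., and Tani, E. (2024). Approximation algorithms for $\ell_p$-shortest path and $\ell_p$-group Steiner tree. arXiv:2404.17669.

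Markowitz, H. (1952). Portfolio selection. *The Journal of Finance*, 7(1):77–91.

Nikolova, E. (2010). Approximation algorithms for reliable stochastic combinatorial optimization. In *APPROX/RANDOM 2010*, pages 338–351. Springer.

Niu, Y.-S. and Wang, Y. (2026). Scalable mean-variance portfolio optimization via subspace embeddings and GPU-friendly Nesterov-accelerated projected gradient. arXiv:2604.02917.

Pilanci, M. and Wainwright, M. J. (2015). Randomized sketches of convex programs with sharp guarantees. *IEEE Transactions on Information Theory*, 61(9):5096–5115.

Raskutti, G., Wainwright, M. J., and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, 11:2241–2259.

Rostami, B., Desaulniers, G., Errico, F., and Lodi, A. (2018). A PCA-based approximation scheme for combinatorial optimization with uncertain and correlated data. *Les Cahiers du GERAD*, G–2018–61.

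Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62:626–633.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41:463–501.

Stevens, R., Liao, F., Su, B., Hadjidimoulas, T., Li, J., and Kyrillidis, A. (2026). Exploiting low-rank objective structure in discrete quadratic optimization. arXiv:2602.20376.

Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20(3):397–399.
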